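# The Limits of Fair Pricing in the Repeated Mediated Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated mediated newsvendor problem of Bolić, Cesari, Colomboni and Paravalos, a mediator posts unit prices for a divisible good. Under four distributional assumptions, it can maximize the sum of the supplier's and retailer's gains with regret $\widetilde O(T^{2/3})$. Those authors leave open the fair variant, in which the reward is the smaller of the two gains. We determine how far their guarantee extends under the same assumptions. First, among symmetric, continuous, concave, monotone objectives vanishing at the origin, only multiples of the sum admit sublinear regret. Second, for the minimum, the best approximation ratio on instances with optimal per-round reward at least $v$ is $(1+o(1))\log_2\log_2(1/v)$ as $v\to0$. Third, if each retailer truthfully reports its demand at $k$ adaptively chosen prices, the minimax regret for the minimum is
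$$\Theta\Big(T^{2/3}+\frac{T}{k^3\min\{k,\ln T\}}\Big).$$
The last two results hold for every fixed bound $m\ge6$ on the density of the supplier's cost.

## 1 Introduction

Bolić et al. [2025] introduced the repeated mediated newsvendor problem (RMNP). A mediator names a unit price, a supplier accepts or refuses it, and a retailer chooses an order size. Bilateral trade is the case of all-or-nothing orders. When the reward is the total gain from trade, they show that divisibility is essentially free: both problems have minimax regret $\widetilde\Theta(T^{2/3})$.

### 1.1 Motivations

A mediator serving two parties may care about how the gain is divided. For this reason, Bolić et al. [2025, Section 7] propose replacing the sum of the two gains by their minimum.

The evidence from indivisible goods is encouraging. With independent valuations of bounded density, regret $\widetilde O(T^{2/3})$ is attainable for the minimum [Bachoc et al., 2024] and for every Hölder mean between the minimum and the average [Bachoc et al., 2026a,b]. We show that, apart from the average, none of these guarantees extends to divisible goods. We then determine what the mediator can still achieve, and how much more the retailers must reveal to restore the $T^{2/3}$ rate.

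### 1.2 Formal setting

A supplier has a unit cost $C\in[0,1]$. A retailer has an upper semicontinuous utility $U\colon[0,1]\to[0,1]$. Its net gain at price $p$ is $U^*(p):=\max_q(U(q)-pq)$, and its order $Q(p)$ is the largest maximizer. A *quote* is an evaluation of $Q$ at one price.

**Online learning protocol with $k$ quotes.** In each round $t=1,\dots,T$:

1. A pair $(C_t,U_t)$ arrives, hidden from the mediator.
2. The mediator commits to a price $P_t\in[0,1]$ and observes $\mathbb I\{C_t\le P_t\}$ and $Q_t(P_t)$.
3. The mediator may observe $Q_t$ at $k-1$ further prices, chosen adaptively.
4. If $C_t\le P_t$, the quantity $Q_t(P_t)$ is traded at unit price $P_t$.

The RMNP is the case $k=1$, which is the setting of Sections 2 and 3. Additional quotes do not affect the retailer's own trade, and we assume they are truthful. Algorithms may randomize and know $T$.

We keep all four assumptions of Bolić et al. [2025].

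**Assumption 1.1.** The pairs $(C_t,U_t)$ are i.i.d. copies of $(C,U)$.

**Assumption 1.2.** $C$ and $U$ are independent.

**Assumption 1.3.** The cdf $F$ of $C$ is $m$-Lipschitz.

**Assumption 1.4.** $\mathbb E[U^*(1)]=0$.

Let $\mathcal I_m$ be the class of such instances. By Lemmas 3.1 and 3.2 of Bolić et al. [2025], $Q$ is non-increasing and, almost surely,
$$U^*(p)=\int_p^1Q(\lambda)\,d\lambda\qquad\text{for all }p. \tag{1}$$
Hence the two gains from a trade lie in $\Delta:=\{(x,y):x,y\ge0,\ x+y\le1\}$.

A *welfare objective* is a continuous concave function $W\colon\Delta\to\mathbb R$ that is non-decreasing in each argument and has $W(0,0)=0$. We set
$$f(p):=\mathbb E\Big[W\big((p-C)Q(p),\,U^*(p)\big)\,\mathbb I\{C\le p\}\Big],\qquad \mathrm{OPT}:=\sup_pf(p),$$
$$R_T:=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-f(P_t)\big).$$
The *fair objective* is $W(x,y)=\min\{x,y\}$.

Write $D(p):=\mathbb E[Q(p)]$ and $\Psi(p):=\mathbb E[(p-C)^+]=\int_{-\infty}^pF$. For $q>0$ and $y\ge0$,
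$$\mathbb E\big[\min\{(p-C)^+q,\ y\}\big]=q\big(\Psi(p)-\Psi(p-y/q)\big). \tag{2}$$

### 1.3 Overview of our results

All results are under Assumptions 1.1–1.4.

1. With one quote, a welfare objective admits sublinear regret for every $m$ if and only if it has the form $a(x)+\beta y$. The symmetric objectives of this form are the multiples of the sum (Theorem 2.1).
2. With one quote and $m\ge2$, the optimal approximation ratio for the fair objective on instances with $\mathrm{OPT}\ge v$ is $(1+o(1))\log_2\log_2(1/v)$ (Theorem 3.1).
3. With $k$ quotes, the fair objective admits regret $O\big(T^{2/3}+mT/(k^3\min\{k,\ln T\})\big)$ (Theorem 4.2).
4. This bound is tight up to an absolute constant for $6\le m\le6k$ (Theorem 5.1). For any fixed $m\ge6$, order $T^{1/9}/(\ln T)^{1/3}$ quotes are therefore necessary and sufficient for regret $O(T^{2/3})$.

### 1.4 Techniques and challenges

**One order per retailer.** The feedback identifies the law of $Q(p)$ for each $p$. It does not identify how one retailer's orders at different prices are coupled. By (1), the mean of the retailer's gain does not depend on this coupling, but its distribution does. Our first two lower bounds hide the optimal price in the coupling.

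**Two logarithms.** Treating every unit of demand as a separate buyer gives an observable lower bound on the fair reward. The true reward can exceed the best value of this bound only by collecting contributions from many scales of supplier gain. Each additional scale requires doubling the number of scales of retailer gain. This produces the iterated logarithm and its base 2.

**Bias that does not average out.** With $k$ quotes, the integral (1) can be estimated with standard deviation $O(k^{-3/2})$. Since (2) is smooth but nonlinear in $y$, substituting this estimate leaves a bias of $O(k^{-3})$ in every round. Polynomial approximation reduces the bias by a further factor of $\min\{k,\ln T\}$. To show that no more is possible, we perturb the law of the retailer's gain at a frequency that the quotes cannot detect. The supplier's density oscillates at the same frequency, so the perturbation moves the optimal price.

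### 1.5 Related work

The closest works are Bolić et al. [2025] and the studies of fair trade with indivisible goods by Bachoc et al. [2024, 2026a,b]. Lower bounds from indistinguishable instances go back, in this literature, to Cesa-Bianchi et al. [2021], where they exploit correlation between the traders. Our traders are independent. From that paper we also borrow the design of a scouting phase followed by a bandit phase. The $T^{2/3}$ term of our lower bound uses a smoothed version of the instance in Bachoc et al. [2024, Theorem 3].

It is well known in econometrics that cross-sectional demand does not determine individual welfare under general heterogeneity [Hausman and Newey, 2016]. In a linear social choice model, Ge et al. [2026] show that one comparison per voter identifies average welfare but not inequality, while two identify the whole population. In our setting, no fixed number of quotes suffices.

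Geometrically weighted traders, which we use to combine blocks, appear in lower bounds for fixed prices; see Colini-Baldeschi et al. [2017]. The $k^{-3/2}$ rate for adaptive randomized integration of monotone functions is due to Novak [1992]. Bias reduction by polynomial approximation comes from Lepski et al. [1999] and Cai and Low [2011], and we use a localized form as in Han et al. [2018]. For small $k$, our perturbation reduces to the parity construction familiar from query complexity.

## 2 Learnable objectives

Call $W$ *learnable* if, with one quote, its minimax regret over $\mathcal I_m$ is $o(T)$ for every $m$.

**Theorem 2.1.** *A welfare objective is learnable if and only if $W(x,y)=a(x)+\beta y$ for some function $a$ and constant $\beta$. For any other welfare objective there are $m$, $c>0$ and two instances in $\mathcal I_m$ such that, for every $T$, every one-quote algorithm has $R_T\ge cT$ on one of them.*

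*Proof sketch (full proof in Appendix B).* If $W$ is not of this form, concavity forces it to penalize some mean-preserving spread of the retailer's gain. We realize that spread by changing only the coupling of orders. We then balance two price windows so that the spread decides which is better. □

If a learnable $W$ is symmetric, then $a(x)=W(x,0)=W(0,x)=\beta x$, so $W(x,y)=\beta(x+y)$. In particular, every Hölder mean of order less than 1 is unlearnable, including the minimum and the geometric mean.

## 3 The optimal approximation ratio

From now on, $W$ is the fair objective. Let $\alpha_m(v)$ be the infimum of all $\alpha\ge1$ for which some one-quote algorithm satisfies
$$\mathbb E\sum_{t=1}^Tf(P_t)\ge\frac{\mathrm{OPT}}{\alpha}\,T-o(T)$$
on every instance of $\mathcal I_m$ with $\mathrm{OPT}\ge v$.

**Theorem 3.1.** *Let $m\ge2$ and $\Lambda:=\log_2(1/v)$. As $v\to0$,*
$$\log_2\Lambda-O(\log\log\Lambda)\ \le\ \alpha_m(v)\ \le\ \log_2\Lambda+O(1).$$
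*The implied constants are absolute, and the upper bound is attained without knowing $m$ or $v$.*

*Proof sketch (full proof in Appendix C).* The algorithm rounds each order randomly to 0 or 1 and runs the algorithm of Bachoc et al. [2024]. Two nested dyadic decompositions bound the loss from rounding. For the lower bound, we build $r^2$ price windows, one of which is about $r$ times better than the rest. The feedback does not reveal which one, and $\log(1/\mathrm{OPT})=O(r^42^r)$. □

## 4 An algorithm for the fair RMNP with $k$ quotes

The algorithm relies on the following estimator.

**Lemma 4.1.** *Let $1\le d\le\ell$ be integers and $M>0$. Suppose $\psi\colon\mathbb R\to\mathbb R$ maps $[0,1]$ into $[0,1]$, $|\psi'|\le1$, and $\psi'$ is $M$-Lipschitz. There is a function $Z$ of $2\ell$ i.i.d. Bernoulli$(\theta)$ variables such that, for every $\theta\in[0,1]$,*
$$\big|\mathbb EZ-\psi(\theta)\big|\le\frac{c_0M}{\ell d},\qquad |Z|\le2+\frac{9e^{8d}M}{\ell d},$$
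*where $c_0$ is an absolute constant.*

*Proof sketch (full proof in Appendix D).* Half of the sample localizes $\theta$. The other half gives an unbiased estimate of a local degree-$d$ approximation of $\psi$, which we then clip. □

We also use the bandit algorithm MOSS. On $K$ stochastic arms with rewards in $[0,1]$, its expected regret over $T$ rounds is at most $49\sqrt{KT}$ [Audibert and Bubeck, 2009].

**Algorithm 1**

**input:** $T\ge2$, $k\ge4$, $m\ge1$.

**init:** $n:=\lceil T^{2/3}\rceil$, $K:=\lceil T^{1/3}\rceil$, $\ell:=\lfloor(k-1)/3\rfloor$, $d:=\min\{\ell,\lceil(\ln T)/24\rceil\}$, $M:=m/\ell^2$.

1. For $t\le n$, post $t/n$. Set $\widehat\Psi(p):=\frac1n\sum_{t\le np}\mathbb I\{C_t\le t/n\}$.
2. Among $m$-Lipschitz cdfs of laws on $[0,1]$, choose $\widetilde F$ whose integral $\widetilde\Psi$ is closest to $\widehat\Psi$ in the sup norm on $[0,1]$.
3. In each remaining round, do the following.
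   - Post the price $p\in\{0,\frac1K,\dots,\frac{K-1}K\}$ selected by MOSS, and let $q:=Q_t(p)$. If $q=0$, set $Z:=0$ and go to the last item.
   - Let $\lambda_i:=p+i(1-p)/\ell$, and obtain quotes at $\lambda_1,\dots,\lambda_\ell$. Let $A$ be the total area of the boxes $(\lambda_{i-1},\lambda_i]\times(Q_t(\lambda_i),Q_t(\lambda_{i-1})]$. Set
   $$L:=\frac{1-p}\ell\sum_{i=1}^\ell Q_t(\lambda_i),\qquad \psi(s):=q\Big(\widetilde\Psi(p)-\widetilde\Psi\big(p-\tfrac{L+As}q\big)\Big).$$
   - If $A=0$, set $Z:=\psi(0)$. Otherwise draw $2\ell$ independent uniform points $(\lambda,y)$ from the union of the boxes. Obtain the bits $\mathbb I\{y\le Q_t(\lambda)\}$, and compute $Z$ by Lemma 4.1.
   - Pass $Z$ to MOSS, after rescaling the range given by Lemma 4.1 to $[0,1]$.

Each round uses at most $1+3\ell\le k$ quotes.

**Theorem 4.2.** *For all $T\ge2$, $k\ge1$ and $m\ge1$, there is a $k$-quote algorithm whose regret for the fair objective, on every instance of $\mathcal I_m$, satisfies*
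$$R_T\le c_1\Big(T^{2/3}+\frac{mT}{k^3\min\{k,\ln T\}}\Big),$$
*where $c_1$ is an absolute constant. For $k\ge4$, Algorithm 1 achieves this bound.*

*Proof sketch (full proof in Appendix D).* By (2), the reward depends on the supplier only through $\Psi$, which the first phase learns to accuracy $O(T^{-1/3})$. Afterwards, $Z$ provides bandit feedback with additional bias $O(m/(\ell^3d))$. The degree $d$ is small enough that the range of $Z$ costs no more than this bias. □

## 5 Optimality of Algorithm 1

**Theorem 5.1.** *There is an absolute constant $c_2>0$ with the following property. For all $T\ge2$, $k\ge1$ and $6\le m\le6k$, every $k$-quote algorithm for the fair objective satisfies*
$$R_T\ge c_2\Big(T^{2/3}+\frac{mT}{k^3\min\{k,\ln T\}}\Big)$$
*on some instance of $\mathcal I_m$.*

*Proof sketch (full proof in Appendix E).* For the second term, the demand curve is a staircase encoding $2k+1$ signs, and each quote reveals at most one of them. We tilt their law by $1\pm\sin(\omega S)$, where $S$ is their sum. For $\omega\asymp\min\{1,\sqrt{\ln T/k}\}$, the two tilts cannot be reliably distinguished in $T$ rounds. Against a suitable supplier, they push the optimal price in opposite directions by $h\asymp1/(k^2\omega)$. This costs order $mh^2$ per round. □

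Since $\mathcal I_6\subseteq\mathcal I_m$, Theorems 4.2 and 5.1 give the rate in the abstract for every fixed $m\ge6$. In particular, if $k$ is fixed and $T\to\infty$, the unavoidable loss per round is $\Theta(k^{-4})$.

## 6 Conclusions, limitations, and future directions

Among symmetric welfare objectives, the guarantee of Bolić et al. [2025] cannot be extended beyond the sum. For the fair objective, the original feedback yields a doubly logarithmic approximation and nothing better. Restoring the $T^{2/3}$ rate takes polynomially many quotes per retailer.

Several questions remain. In Theorem 2.1, the Lipschitz constant of the hard instances depends on $W$, and we have not optimized the rate for learnable asymmetric objectives. Theorem 3.1 leaves a gap in the lower-order term. The dependence on $m$ in Theorem 4.2 is shown to be tight only for $6\le m\le6k$. It would also be interesting to find the rate when all quotes must be requested at once.

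## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

F. Bachoc, N. Cesa-Bianchi, T. Cesari, and R. Colomboni. Fair online bilateral trade. *NeurIPS*, 2024. Numbering as in arXiv:2405.13919.

F. Bachoc, R. Colomboni, and E. Kaufmann. Repeated bilateral trade: The quest for fairness. arXiv:2606.15369, 2026a.

F. Bachoc, T. Cesari, and R. Colomboni. From fairness to efficiency in repeated bilateral trade. arXiv:2610.35141, 2026b.

N. Bolić, T. Cesari, R. Colomboni, and C. Paravalos. Online learning in the repeated mediated newsvendor problem. *NeurIPS*, 2025.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. A regret analysis of bilateral trade. *EC*, 2021.

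R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, and S. Turchetta. Fixed price approximability of the optimal gain from trade. *WINE*, 2017.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.

Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

J. A. Hausman and W. K. Newey. Individual heterogeneity and average welfare. *Econometrica*, 84, 2016.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

E. Novak. Quadrature formulas for monotone functions. *Proceedings of the AMS*, 115, 1992.

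## A Two tools for the lower bounds

The first lemma lets us specify retailers by their demand curves.

**Lemma A.1.** *Every non-increasing, left-continuous $Q\colon(0,1]\to[0,1]$ is the order function of a concave utility with $U^*(1)=0$ and order 1 at price 0.*

*Proof.* Let $U(q):=\min_{\lambda\in[0,1]}\big(\lambda q+\int_\lambda^1Q\big)$. This function is continuous, concave and non-decreasing, and $0\le U(q)\le q$. We have $U(q)-pq\le\int_p^1Q$, with equality exactly when $\lambda=p$ is a minimizer. For $p>0$, this means $Q(p+)\le q\le Q(p)$, where $Q(1+):=0$. So the largest optimal order is $Q(p)$, and $U^*(1)=0$. □

A *unit retailer of value $b$* has $Q(p)=\mathbb I\{p\le b\}$. We say that a price $p$ *loses* $\mathrm{OPT}-f(p)$.

**Lemma A.2.** *Suppose that every price in a Borel set $E$ loses at least $g$ in one instance, and every price outside $E$ loses at least $g$ in another. If the two laws of $(P_1,\dots,P_T)$ are within total variation $\tau$, then one of the two regrets is at least $gT(1-\tau)/2$.*

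*Proof.* The two regrets sum to at least $g\sum_t\big(\mathbb P_1(P_t\in E)+\mathbb P_2(P_t\notin E)\big)\ge gT(1-\tau)$. □

## B Missing details for Section 2

*Proof of Theorem 2.1.* **Sufficiency.** Here $a=W(\cdot,0)$ is continuous and non-decreasing, $a(0)=0$, and $\beta\ge0$. By independence and (1),
$$f(p)=\mathbb E\int_0^1F\big(p-x/Q(p)\big)\,da(x)+\beta F(p)\int_p^1D,$$
where the first integral is 0 if $Q(p)=0$. Since $Q$ is non-increasing, lowering $p$ by $\delta$ decreases $f$ by $O(m\delta)$.

Let $K=\lceil T^{1/4}\rceil$, and post each price $j/K$, $0\le j\le K$, for $K^2$ rounds. By Hoeffding's inequality, with probability at least $1-1/T$ this estimates $F$ uniformly within $\widetilde O(m/K)$. Since $D$ is monotone, Riemann sums estimate $\int_p^1D$ within $\widetilde O(1/K)$. Substituting these estimates and averaging over the observed orders estimates every $f(j/K)$ within $\widetilde O(m/K)$. Committing to the best estimate gives regret $\widetilde O(K^3+mT/K)=o(T)$.

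**Necessity.** Suppose $W$ is not of the stated form. Then $W\not\equiv0$, so concavity and monotonicity give $W(x,y)>0$ whenever $x,y>0$.

*Step 1: a point of curvature.* Assume that $W(x,\cdot)$ is affine, with slope $\beta(x)$, for every $x\in(0,1)$. Fix $x_1<1$ and $0<y_1<y_2<1-x_1$. For $x\in(0,x_1)$, a supporting plane at $(x,y_1)$ must agree with $W$ on the whole vertical segment through that point. Hence $W(\cdot,y_1)$ and $W(\cdot,y_2)$ share a supergradient at every such $x$.

Their derivatives therefore agree almost everywhere, and their difference $(y_2-y_1)\beta(x)$ is constant on $(0,x_1)$. Thus $\beta$ is constant, and by continuity $W$ has the excluded form. This is a contradiction.

So there is an interior point $(x_0,y_0)$ of $\Delta$ such that $W(x_0,\cdot)$ is affine on no neighborhood of $y_0$. Let $v_0:=x_0+y_0$, fix $0<2\delta<\min\{y_0,1-v_0\}$, and put
$$\Gamma(x,y):=W(x,y)-\tfrac12W(x,y-\delta)-\tfrac12W(x,y+\delta).$$
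Then $\Gamma\ge0$ wherever it is defined, and $\Gamma(x_0,y_0)>0$. Choose $\varepsilon,\gamma>0$ such that
$$2\varepsilon<x_0,\qquad x_0+\varepsilon<v_0-2\delta,\qquad v_0+2\delta<1-2\varepsilon,$$
and $\Gamma\ge\gamma$ within sup distance $2\varepsilon$ of $(x_0,y_0)$. Let $I_1:=[x_0-\varepsilon,x_0+\varepsilon]$ and $I_2:=[1-2\varepsilon,1]$.

*Step 2: two instances with the same feedback.* A *test retailer* has
$$Q(p)=\tfrac12\mathbb I\{p\le v_0-\delta+\delta\xi_1\}+\tfrac12\mathbb I\{p\le v_0+\delta+\delta\xi_2\},$$
where $\xi_1$ is a uniform sign. In instance $+$ we set $\xi_2=-\xi_1$, and in instance $-$ we set $\xi_2=\xi_1$. Each $Q(p)$ depends on at most one sign, so its law is the same in both. At $p\in I_1$, this retailer orders 1 and gains $v_0-p+\delta(\xi_1+\xi_2)/2$.

For $\eta\in(0,1)$ and $\sigma\in[\frac12,2]$, define the populations as follows.

- The cost is uniform on $[0,\varepsilon]$, $I_1$ or $I_2$, with probabilities proportional to $\eta^2$, $\eta$ and $1$.
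- The retailer is a unit retailer of value $x_0+\varepsilon$, a test retailer, or a unit retailer of value 1, with probabilities proportional to $1$, $\eta$ and $\sigma\eta$.

Both instances belong to $\mathcal I_{1/\varepsilon}$, and their feedback laws agree at every price.

*Step 3: balancing the windows.* Rescale the rewards to $g_\pm:=(1+\eta+\eta^2)(1+\eta+\sigma\eta)f_\pm/\eta$. Suppliers in $I_2$ yield zero reward with the first two kinds of retailer. Therefore
$$g_\pm=\varphi_1+\sigma\varphi_2+e_\pm,\qquad 0\le e_\pm\le7\eta\max W.$$
Here $\varphi_i$ is the expected reward of a cost uniform on $I_i$ against a unit retailer of value $\max I_i$. It vanishes outside $I_i$. The two functions are translates, so they have the same supremum $M_0>0$. Fix $\eta$ with $7\eta\max W<M_0/4$.

On $I_2$ we have $g_+=g_-$. On $I_1$, a cost $c\le p$ paired with a test retailer contributes a positive multiple of $\Gamma(p-c,v_0-p)\ge0$ to $g_+-g_-$. The costs in $[0,\varepsilon]$ alone give $g_+-g_-\ge\eta^2\gamma$.

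Let $h_\pm(\sigma):=\sup_{I_1}g_\pm-\sup_{I_2}g_\pm$. Both functions are continuous, positive at $\sigma=\frac12$, and negative at $\sigma=2$. Choose $\sigma$ with $h_++h_-=0$. Then $h_+=-h_-\ge\eta^2\gamma/2$.

Outside $I_1\cup I_2$ we have $g_\pm<M_0/4$, whereas $\sup g_\pm\ge M_0$. So every price outside $I_1$ loses a positive constant in instance $+$, and every price in $I_1$ does so in instance $-$. Lemma A.2 with $\tau=0$ concludes the proof. □

## C Missing details for Section 3

*Proof of Theorem 3.1.* **Upper bound.** The largest maximizer $Q_t$ is left-continuous, by monotonicity and upper semicontinuity. Draw independent uniform variables $\zeta_t\in[0,1]$ and set
$$B_t:=\sup\big(\{0\}\cup\{\lambda:Q_t(\lambda)\ge\zeta_t\}\big).$$
For $p>0$ we have $\mathbb I\{p\le B_t\}=\mathbb I\{\zeta_t\le Q_t(p)\}$. The mediator can thus simulate bilateral trade with independent valuations $(C_t,B_t)$, where $\mathbb P(B_t\ge p)=D(p)$.

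Set $D=0$ beyond 1. By Lemma 1 of Bachoc et al. [2024], the expected fair reward in the simulated problem is
$$\varphi(p):=\int_0^1F(p-s)D(p+s)\,ds.$$
Let $G:=\max\varphi$. Their Theorem 2 gives an algorithm that observes the two acceptance bits and guarantees $\mathbb E\sum_t\varphi(P_t)\ge TG-\widetilde O(T^{2/3})$ for i.i.d. pairs of independent valuations. We run that algorithm.

For $x\ge0$, we have $\int_0^xQ(p+s)\,ds\le\min\{xQ(p),U^*(p)\}$, with $Q=0$ beyond 1. Taking $x=(p-C)^+$ and expectations gives $f\ge\varphi$. It remains to compare $G$ with $\mathrm{OPT}$.

For $t>0$, restrict the integrals defining $\varphi(p-t)$ and $\varphi(p+t)$ to $s\le t$. Monotonicity gives
$$D(p)\int_{p-2t}^{p-t}F\le G,\qquad F(p)\int_{p+t}^{p+2t}D\le G. \tag{3}$$
If the shifted price is outside $[0,1]$, the corresponding left side is zero.

Let $v\le\frac14$ and $L:=\lceil\Lambda\rceil$. Summing the second inequality over $t=v,2v,\dots,2^{L-1}v$ yields
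$$F(p)\int_p^1D\le v+LG.$$

If $D(p)=0$, then $f(p)=0$. Otherwise let $z:=\int_p^1D/D(p)$. Jensen's inequality over the retailer, followed by (2), gives
$$f(p)\le D(p)\int_{p-z}^pF.$$
The range $[p-z/L,p]$ contributes at most $D(p)F(p)z/L\le v/L+G$. The rest is covered by $\lceil\log_2L\rceil$ intervals of the form $[p-2t,p-t]$, each contributing at most $G$ by (3). When $\mathrm{OPT}\ge v$, we obtain
$$(1-1/L)\,\mathrm{OPT}\le(2+\log_2L)\,G,$$
which proves the upper bound.

**Lower bound.** Fix an integer $r\ge8$. Let $\varepsilon:=r^{-2}$ and $Y:=2^r$, and define $H>Y$ by $\varepsilon(1+\ln H)=Y$.

*Step 1: one block.* We first use a price coordinate $t\in\mathbb R$. The supplier has cost $-s$, where $s$ has the sub-probability density $s^{-2}$ on $[1,H]$. The mass of $\{s>z\}$ is
$$J(z)=\big(\min\{1,1/z\}-1/H\big)^+,\qquad z>0.$$
A retailer is described by two bits $(a,b)$, and orders
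$$\varepsilon+(1-\varepsilon)a\quad\text{if }t\le0,\qquad b\,\varepsilon\min\{1,1/t\}\quad\text{if }0<t\le H,\qquad 0\quad\text{if }t>H.$$
Its gain at $t=0$ is $bY$. We bound the fair reward, integrated over the supplier, for three types.

- Type $(1,1)$ yields $\int_0^YJ=1+\ln Y-Y/H\ge r\ln2$ at $t=0$.
- Type $(1,0)$ yields $\int_{|t|}^{2|t|}J\le\ln2$ at $t<0$, and zero at $t\ge0$.
- Type $(0,1)$ yields at most $\varepsilon(2+\ln(Y/\varepsilon))\le2/r$ at every price.

To check the last bound for $t\le0$, note that the reward is
$$\varepsilon\int_{|t|}^{2|t|+Y/\varepsilon}J\le\varepsilon\Big(\ln2+\int_0^{Y/\varepsilon}J\Big).$$
For $t>0$, the order $q$ satisfies $q\le\varepsilon$ and $tq\le\varepsilon$, and the retailer's gain is at most $Y$. So the realized reward is at most $\varepsilon+\min\{\varepsilon s,Y\}$, which integrates to at most $\varepsilon\big(1+\int_0^{Y/\varepsilon}J\big)$. In both cases, use $\int_0^{Y/\varepsilon}J\le1+\ln(Y/\varepsilon)$.

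Let $a$ be a fair bit. The block is *good* if $b=a$, and *bad* if $b=1-a$. A good block yields at least $\frac r2\ln2$ at $t=0$. A bad block yields at most $\frac12\ln2+\frac1r$ everywhere. Each order depends on at most one bit, so the two blocks have the same order law at every price.

*Step 2: many blocks.* Set
$$n:=r^2,\qquad w:=\frac1{4nH},\qquad \eta:=\frac w{n^2r}.$$
For $j=1,\dots,n$, embed a block through $p=(2j-1)Hw+wt$. The images $I_j$ of $(-H,H)$ are disjoint intervals in $[0,\frac12]$. The embedding multiplies rewards by $w$.

Give the suppliers of block $j$ weight $\eta^{n+1-j}$, and spread the remaining supplier mass uniformly over $[\frac12,1]$. Since $\eta\le w$, the cost density is at most 2. The retailer comes from block $j$ with probability $\eta^j$. With the remaining probability, it orders nothing at positive prices.

In instance $j^*$, block $j^*$ is good and all the others are bad. These $n$ instances lie in $\mathcal I_2$ and have identical feedback laws.

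Let $\kappa:=\eta^{n+1}w$. Pairs from the same block $j$ contribute $\kappa$ times the block reward on $I_j$, and zero elsewhere. A supplier from a higher block than the retailer, or from $[\frac12,1]$, yields zero. Pairs whose supplier is from a lower block have total probability at most $n^2\eta^{n+2}=\kappa/r$. Hence, in instance $j^*$,
$$\mathrm{OPT}\ge\frac{\kappa r\ln2}2,\qquad f(p)\le\kappa\Big(\frac{\ln2}2+\frac2r\Big)\le\Big(\frac1r+\frac6{r^2}\Big)\mathrm{OPT}\quad\text{for }p\notin I_{j^*}.$$

*Step 3: conclusion.* The law of the posted prices does not depend on $j^*$. For each $T$, some $I_{j^*}$ therefore receives at most $T/n$ prices in expectation. In that instance,
$$\mathbb E\sum_{t=1}^Tf(P_t)\le\Big(\frac1r+\frac7{r^2}\Big)T\,\mathrm{OPT}\le\frac{T\,\mathrm{OPT}}{r-7}.$$
Some $j^*$ occurs for infinitely many $T$.

Finally, $\mathrm{OPT}\ge\eta^{n+2}$ and $\ln(1/\eta)=\ln(4r^7H)=O(r^22^r)$. So $\log_2(1/\mathrm{OPT})\le c\,r^42^r$ for an absolute constant $c$. The largest $r$ with $c\,r^42^r\le\Lambda$ gives
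$$\alpha_m(v)\ge r-7\ge\log_2\Lambda-4\log_2\log_2\Lambda-O(1).\qquad\square$$

## D Missing details for Section 4

We use Jackson's theorem in the following form [DeVore and Lorentz, 1993, Chapter 7]. If $\rho'$ is 1-Lipschitz on $[-1,1]$ and $d\ge1$, some polynomial of degree at most $d$ approximates $\rho$ there within $c_J/d^2$, where $c_J$ is absolute.

*Proof of Lemma 4.1.* Let $\hat\theta$ be the mean of the first $\ell$ samples. Put $w:=3\sqrt{d/\ell}$ and $X:=(\theta-\hat\theta)/w$. Hoeffding's inequality gives $\mathbb P(|X|>s)\le2e^{-18ds^2}$, so
$$\mathbb EX^{2d}\le\frac{2\,d!}{(18d)^d}\le2\cdot18^{-d}. \tag{4}$$
Define
$$\rho(x):=\frac{\psi(\hat\theta+wx)-\psi(\hat\theta)-\psi'(\hat\theta)wx}{Mw^2}.$$
Then $\rho'$ is 1-Lipschitz and $|\rho(x)|\le x^2/2$. Let $P(x)=\sum_{j=0}^da_jx^j$ be the best uniform approximation of $\rho$ on $[-1,1]$. Comparison with the zero polynomial shows that $|P|\le1$ on $[-1,1]$.

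Interpolate $P$ at the nodes $-1+2i/d$, $0\le i\le d$. The absolute coefficients of the $i$-th Lagrange polynomial sum to at most $d^d/(i!(d-i)!)$. Hence $\sum_j|a_j|\le(2d)^d/d!\le6^d$. Treating $|x|\le1$ and $|x|>1$ separately, we get
$$|P(x)-\rho(x)|\le c_J/d^2+7^dx^{2d}\qquad\text{for all }x\in\mathbb R. \tag{5}$$

From the other $\ell$ samples, form $d$ disjoint groups of size $\lfloor\ell/d\rfloor\ge\ell/(2d)$, with means $\theta_1,\dots,\theta_d$. Given $\hat\theta$, the variables $X_i:=(\theta_i-\hat\theta)/w$ are independent, with mean $X$ and variance at most 1. So $S:=\sum_{j=0}^da_jX_1\cdots X_j$ satisfies $\mathbb E[S\mid\hat\theta]=P(X)$. By the conditional Minkowski inequality and (4),
$$\mathbb ES^2\le36^d\,\mathbb E(1+X^2)^d\le36^d\,2^{d-1}\big(1+\mathbb EX^{2d}\big)\le72^d.$$

Let $\bar S$ be $S$ clipped to $[-d^272^d,\,d^272^d]$. Then $\mathbb E|S-\bar S|\le\mathbb ES^2/(d^272^d)\le d^{-2}$. The estimator is
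$$Z:=\psi(\hat\theta)+\psi'(\hat\theta)(\theta_1-\hat\theta)+Mw^2\bar S.$$
By (4) and (5),
$$|\mathbb EZ-\psi(\theta)|=Mw^2\big|\mathbb E[\bar S-\rho(X)]\big|\le\frac{9Md}\ell\Big(\frac{c_J+1}{d^2}+2\Big(\frac7{18}\Big)^d\Big)\le\frac{c_0M}{\ell d}.$$
Also, $|Z|\le2+9Md^372^d/\ell$. The second claim follows from $d^472^d\le1152^d\le e^{8d}$. □

*Proof of Theorem 4.2.* For $k\le3$, the bound follows from $R_T\le T$. Let $k\ge4$.

*The first phase.* Since $F$ is monotone, $\|\mathbb E\widehat\Psi-\Psi\|_\infty\le1/n$. Doob's $L^2$ inequality gives $\mathbb E\|\widehat\Psi-\mathbb E\widehat\Psi\|_\infty\le n^{-1/2}$. The minimizer $\widetilde\Psi$ exists by compactness, and $\Psi$ is one of the candidates. Thus $\mathbb E\|\widetilde\Psi-\Psi\|_\infty\le4n^{-1/2}$.

Let $\tilde f$ be the expected fair reward when $F$ is replaced by $\widetilde F$. By (2),
$$\mathbb E\|\tilde f-f\|_\infty\le8n^{-1/2}.$$

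*The feedback passed to MOSS.* Condition on the first phase, the price and the current retailer. Suppose $q,A>0$, since otherwise $Z$ is exact. The bits are i.i.d. Bernoulli$(\theta)$, where $\theta$ is the fraction of the boxes lying under the demand curve. By (1), $U_t^*(p)=L+A\theta$. By (2), $\psi(\theta)$ is therefore this retailer's expected fair reward against $\widetilde F$.

The box heights telescope, so $A\le q/\ell$. Moreover, $\psi'(s)=A\widetilde F\big(p-(L+As)/q\big)$. Hence $|\psi'|\le1$, and $\psi'$ is Lipschitz with constant $mA^2/q\le M$. Lemma 4.1 applies.

Put $b:=m/(\ell^3d)$, and note that $e^{8d}\le e^8T^{1/3}$. Given the first phase, MOSS faces a stochastic bandit in which arm $p$ has mean within $c_0b$ of $\tilde f(p)$. All its rewards satisfy $|Z|\le2+9e^8T^{1/3}b$.

*Putting everything together.* Both $Q$ and $U^*$ are non-increasing, so $f(p-\delta)\ge f(p)-\delta$. The best grid price therefore loses at most $1/K$. Consequently,
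$$R_T\le n+\frac TK+\frac{16T}{\sqrt n}+2c_0bT+O\big((1+T^{1/3}b)\sqrt{KT}\big)=O(T^{2/3}+bT).$$
The claim follows from $\ell\ge k/6$ and $d\ge\min\{k,\ln T\}/24$. □

## E Missing details for Section 5

*Proof of Theorem 5.1.* It suffices to prove each term separately. If every retailer orders 1 at price $p$ and gains $V-p$, then (2) gives
$$f(p)=\Psi(p)-\mathbb E\Psi(2p-V),\qquad f'(p)=F(p)-2\,\mathbb EF(2p-V). \tag{6}$$

**The term $T^{2/3}$.** Let $\varepsilon:=T^{-1/3}/2$, and take a unit retailer of value 1. In instance $\pm$, the cost is uniform on $[0,\frac18]$ with probability $(1\pm\varepsilon)/2$, and uniform on $[\frac38,\frac12]$ otherwise. Both densities are at most 6.

By (6), $f_\pm$ is non-decreasing on $[0,\frac12]$ and concave on $[\frac12,1]$. Its slope on $[\frac9{16},\frac{11}{16}]$ is $\mp\varepsilon$, and
$$f_\pm(\tfrac9{16})-f_\pm(\tfrac12)=\frac{1\mp\varepsilon}{32}\ge\frac1{64}.$$
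So prices at least $\frac58$ lose at least $\varepsilon/16$ in instance $+$, and the other prices do so in instance $-$. Prices below $\frac12$ lose at least $1/64$ in both.

Quotes carry no information here, and neither do prices at least $\frac12$. Each lower price contributes at most $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$ to the KL divergence between the transcripts.

If the expected number of such prices in instance $+$ is at least $1/(8\varepsilon^2)$, the regret there is at least $T^{2/3}/128$. Otherwise, the chain rule and Pinsker's inequality bound the total variation by $\frac12$. Lemma A.2 then gives the same bound.

**The term depending on $k$.** Set
$$N:=2k+1,\qquad \mu:=\frac m6\in[1,k],\qquad \omega:=\min\Big\{\frac\pi2,\sqrt{\frac{2\ln(4T)}k}\Big\},\qquad h:=\frac1{8N^2\omega}.$$
We have $\cos\omega\le e^{-\omega^2/2}$ on $[0,\frac\pi2]$, $\cos\frac\pi2=0$, and $\omega\ge k^{-1/2}$. Therefore
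$$\cos^k\omega\le\frac1{4T},\qquad h\le\frac1{32k}. \tag{7}$$

*Step 1: the instances.* For $\xi\in\{-1,1\}^N$, let
$$Q_\xi(p):=\frac1N\sum_{i=1}^N\mathbb I\{p\le b_i\},\qquad b_i:=\frac34+\frac{2i-1+\xi_i}{8N}.$$
For $p\in\big(\frac34+\frac{i-1}{4N},\frac34+\frac i{4N}\big]$, the order depends only on $\xi_i$. For $p\le\frac34$, the order is 1 and the gain is $V-p$, where
$$V=\tfrac78+Y,\qquad Y:=\frac S{8N^2}=h\omega S,\qquad S:=\sum_{i=1}^N\xi_i.$$

Let $\mathbb E_0$ denote expectation under uniform signs. In instance $\pm$, draw $\xi$ with probability $2^{-N}(1\pm\sin\omega S)$. These are probability laws because $\mathbb E_0\sin\omega S=0$.

The supplier is the same in both instances. Its cdf is
$$F\big(\tfrac38+s\big):=\tfrac12+\mu\big(5s+h\sin(s/h)\big),\quad\text{clipped to }[0,1].$$
Before clipping, the slope lies in $[4\mu,6\mu]$. So $F$ is $m$-Lipschitz, the cost lies in $[\frac14,\frac12]$, and no clipping occurs for $|s|\le1/(12k)$.

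*Step 2: the instances are hard to distinguish.* Fix the history, the algorithm's randomness and the current cost. Let each quote reveal the sign it depends on. At the end of the round, reveal further signs until exactly $k$ are known. This only adds information.

The round is then a decision tree whose leaves are subcubes with $k$ fixed signs. If those signs sum to $s$, the leaf has probability
$$2^{-k}\big(1\pm\sin(\omega s)\cos^{N-k}\omega\big).$$
By (7), the two laws on leaves are within total variation $1/(4T)$. Coupling round by round, the full transcripts are within total variation $\frac14$.

*Step 3: the shape of the reward.* In both instances, $f$ behaves as follows.

- On $[0,\frac12]$ we have $2p-V\le\frac14$. So $f=\Psi$, which is non-decreasing.
- On $[\frac12,\frac34]$ we have $f'(p)=1-2\,\mathbb EF(2p-V)$. So $f$ is concave.
- On $[\frac34,1]$ we have $(p-C)Q(p)\ge Q(p)/4\ge U^*(p)$. So $f=\mathbb EU^*$, which is non-increasing.

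*Step 4: opposite slopes near $\frac58$.* Write $p=\frac58+\frac x2$ with $|x|\le h/64$. Then $2p-V=\frac38+x-Y$. By (7) and $|Y|\le1/(16k)$, we have $|x-Y|\le1/(12k)$, so no clipping occurs. Thus
$$f_\pm'(p)=-2\mu\,\mathbb E_0\Big[\big(5(x-Y)+h\sin(x/h-\omega S)\big)\big(1\pm\sin\omega S\big)\Big].$$
Terms that are odd in $S$ vanish, which leaves
$$f_\pm'(p)=2\mu\Big(-5x-h\sin(x/h)\cos^N\omega\ \pm\ 5\,\mathbb E_0[Y\sin\omega S]\ \pm\ h\cos(x/h)\,\mathbb E_0[\sin^2\omega S]\Big).$$

Now $\mathbb E_0[S\sin\omega S]=N\sin\omega\cos^{N-1}\omega\ge0$. Since $N$ is odd and $\cos2\omega\le\cos\omega$, (7) also gives
$$\mathbb E_0[\sin^2\omega S]=\frac{1-\cos^N2\omega}2\ge\frac{1-\cos^N\omega}2\ge\frac14.$$
Using $\cos(x/h)\ge\frac78$, we conclude that
$$\pm f_\pm'(p)\ge2\mu\Big(\frac{7h}{32}-6|x|\Big)\ge\frac{\mu h}4\qquad\text{whenever }\big|p-\tfrac58\big|\le\frac h{128}.$$

*Putting everything together.* By Steps 3 and 4, every price $p\le\frac58$ loses at least $\mu h^2/512$ in instance $+$. Every price $p>\frac58$ loses at least as much in instance $-$. By Step 2 and Lemma A.2, one of the two regrets is at least $3\mu h^2T/4096$.

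Finally, $N\le3k$, and $\omega^2\le6\min\{k,\ln T\}/k$ for $T\ge2$. Hence
$$h^2=\frac1{64N^4\omega^2}\ge\frac1{64\cdot81\cdot6\cdot k^3\min\{k,\ln T\}}.$$
Substituting $\mu=m/6$ completes the proof. □
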